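# Persistence of Quasi-Solutions in Nonlinear Programming Problems with Nonunique Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an isolated Karush-Kuhn-Tucker point of a $C^2$ nonlinear program, satisfying the Mangasarian-Fromovitz constraint qualification, is persistent. Persistence means surviving all $C^1$-small perturbations of the problem and of its equivalent forms padded with idle variables and a repeated constraint. It holds if and only if the set of better feasible points fails to be contractible at the point. If the proto-derivative with respect to tilts is nonsingular, the test is whether the critical directions with negative curvature for every multiplier form a noncontractible set. When they do not, a polynomial one-parameter perturbation of a padded form removes the point. A nonsingular point with no weakly active constraint is always persistent. With one weakly active constraint, persistence is algorithmically undecidable.

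## 1 Introduction

Let $f_0,\dots,f_m$ be $C^2$ functions on $\mathbb R^n\times\mathbb R^d$, and consider the problem

$$\text{minimize } f_0(x,w)-\langle v,x\rangle\ \text{ subject to }\ G(x,w):=(f_1(x,w),\dots,f_m(x,w))\in K, \tag{1}$$

where $K=\mathbb R^s_-\times\{0\}^{m-s}$ and $(w,v)$ is a parameter. Write $L=f_0+\sum_i y_if_i$. As in Levy and Rockafellar [11], a feasible point $x$ is called a *quasi-solution* if it satisfies the Karush-Kuhn-Tucker conditions

$$v=\nabla_xL(x,w,y)\quad\text{for some } y\in N_K(G(x,w)). \tag{2}$$

The set of quasi-solutions is $S(w,v)$. The Mangasarian-Fromovitz constraint qualification requires that

$$y\in N_K(G(x,w)),\quad \nabla_xG(x,w)^*y=0\quad\Longrightarrow\quad y=0. \tag{3}$$

Levy and Rockafellar proved that $S$ is proto-differentiable under (3), however many multipliers there are. This describes how a quasi-solution $\bar x\in S(\bar w,\bar v)$ can move. It leaves open whether the perturbed problems have any quasi-solution near $\bar x$. They need not: the origin disappears under a small tilt when $-x^2$ is minimized over $x\ge0$. This question of existence is our subject.

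Several sufficient conditions are known. They include strict local minimality [17] (see [4] for estimates), strong stability [9], nonzero degree [6], and nontrivial local homology [2], [3]. Explicit Morse theory for constrained problems usually assumes independent constraint gradients; see [18] for a recent account. We obtain a condition that is necessary as well as sufficient, with no restriction on the multipliers beyond (3).

Throughout, $\bar x\in S(\bar w,\bar v)$ satisfies (3). We suppress $\bar w$, absorb $\bar v$ into $f_0$, and arrange that $\bar x=0$ and $f_0(0)=0$. The feasible set is denoted by $C$. A *padded form* of the problem is

$$\text{minimize } f_0(x)+r\ \text{ subject to }\ x\in C,\quad u\in[-1,1]^l,\quad -r\le0\ \ (\text{listed } k \text{ times}), \tag{4}$$

with $l\ge0$ and $k\ge1$. Its quasi-solutions are the triples $(x,0,u)$ in which $x$ is an original quasi-solution and $u$ is arbitrary in the cube.

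**Definition.** The quasi-solution $0$ is *persistent* if, for every padded form and every $\delta>0$, there is $\varepsilon>0$ with the following property. Add to the objective and to each constraint function a $C^1$ function whose value and gradient have norm at most $\varepsilon$ on $\{|(x,r)|\le\delta,\ |u|_\infty\le2\}$. Then the resulting problem has a quasi-solution in that set.

Persistence implies that $\operatorname{dist}(\bar x,S(w,v))\to0$ as $(w,v)\to(\bar w,\bar v)$, for every parameterization (1). We include padding because survival under perturbations can otherwise depend on whether idle variables are listed, as an example at the end shows. The idea comes from game theory, where Govindan and Wilson [5] characterized stability under duplication of strategies by a nonzero index. In optimization the answer involves a finer invariant, the local homotopy type of the *descent set*

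$$D=\{x\in C: f_0(x)<0\}.$$

Theorem 3.1 says that an isolated quasi-solution is persistent exactly when $D$ is not contractible at $0$. Theorem 3.2 turns this into a second-order test when the proto-derivative for tilts is nonsingular. Theorem 3.3 shows that no algorithm can perform the test in general.

The proofs combine Moreau envelopes [15], deformation along feasible descent directions [7], and Smale's h-cobordism theorem [19]. Cancelling critical points by Smale's methods is classical; the closest use known to us is Reineck's [16], for continuation of smooth gradient flows. Here the cancellation must be achieved by an arbitrarily small change in the data of a degenerate constrained problem. Quadratic inequalities were used earlier to study the topology of smooth vector functions by Agrachev and Gamkrelidze [1].

## 2 Descent Sets

A set $D\subset\mathbb R^n$ is *contractible at $0$* if $0\in\operatorname{cl}D$ and every neighborhood $U$ of $0$ contains a neighborhood $V$ such that each compact subset of $D\cap V$ can be contracted to a point within $D\cap U$. The empty set is not considered contractible.

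We first replace the problem by a differentiable function. Let

$$T(x)=\{\nabla_xL(x,y):y\in N_K(G(x))\}.$$

Parts (a) and (b) below are standard for prox-regular functions [15]. We include the argument because (c) uses it.

**Proposition 2.1** *There are a closed ball $B$ about $0$ and $\lambda\in(0,1)$ such that*

$$e(z)=\min_{x\in C\cap B}\Big\{f_0(x)+\frac{|x-z|^2}{2\lambda}\Big\}$$

*is $C^1$ near $0$, with $e(0)=0$, and the following hold.*

*(a) For $z$ near $0$ the minimizer $P(z)$ is unique, $|P(z)|\le4|z|$, and $\nabla e(z)=(z-P(z))/\lambda\in T(P(z))$.*

*(b) If $v\in T(x)$ and $(x,v)$ is near $(0,0)$, then $\nabla e(x+\lambda v)=v$.*

*(c) $D$ is contractible at $0$ if and only if $\{e<0\}$ is.*

**Proof.** Choose $B$ so that (3) holds on $C\cap B$, and put $\ell=1+2\max_B|\nabla f_0|$. The multipliers associated with $x\in C\cap B$ and $v\in T(x)$, $|v|\le\ell$, form a bounded set. Let $\rho\ge1$ bound $|\nabla^2_{xx}L|$ on $B$ for these multipliers. Since $L(\cdot,y)\le f_0$ on $C$, with equality at $x$, we have for such $x$ and $v$

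$$f_0(\tilde x)\ge f_0(x)+\langle v,\tilde x-x\rangle-\tfrac\rho2|\tilde x-x|^2\qquad(\tilde x\in C\cap B). \tag{5}$$

Take $\lambda=1/(2\rho)$, and consider the minimization with $\lambda$ replaced by $\mu\in(0,\lambda]$. Comparison with the point $0$, together with (5) at $(0,0)$, shows that any minimizer $x$ satisfies $|x|\le4|z|$. For small $z$ it follows that $v=(z-x)/\mu\in T(x)$. Conversely, if this inclusion holds with $|v|\le\ell$, then (5) makes $x$ the unique minimizer. For $\mu=\lambda$, Danskin's formula now gives (a) and (b).

If $z\in C$ is small, comparison with $z$ gives $|x-z|\le\mu\ell$. The minimizer $P_\mu(z)$ is then unique for every $\mu\in(0,\lambda]$. It is continuous in $(\mu,z)$, tends uniformly to $z$ as $\mu\downarrow0$, and satisfies $f_0(P_\mu(z))\le f_0(z)$.

Near $0$ we have $D\subset\{e<0\}$ and $P(\{e<0\})\subset D$. The maps $P_\mu$ join the identity to $P$ within $D$, and the segments $[z,P(z)]$ do so within $\{e<0\}$. Both homotopies keep $z$ in the ball of radius $4|z|$. This proves (c). ∎

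Next we recall the second-order information. Let $Y$ be the polytope of multipliers at $0$, and let

$$Q=\{x':\nabla G(0)x'\in T_K(G(0)),\ \langle\nabla f_0(0),x'\rangle=0\}$$

be the critical cone, where $T_K$ denotes the tangent cone to $K$. Define

$$\Phi(x')=\tfrac12\max_{y\in Y}\langle x',\nabla^2_{xx}L(0,y)x'\rangle\ \text{ for } x'\in Q,\qquad \Phi(x')=\infty\ \text{ otherwise}.$$

Then $\Phi+\frac\rho2|\cdot|^2$ is convex. With $Y_{\max}(x')$ denoting the maximizing face of $Y$,

$$\partial\Phi(x')=\{\nabla^2_{xx}L(0,y)x':y\in Y_{\max}(x')\}+N_Q(x').$$

By [14], or by [11, Theorems 3.1 and 3.2] with $w$ absent, $\partial\Phi$ is the proto-derivative of $T$ at $0$ for $0$. That is,

$$t^{-1}\operatorname{gph}T\to\operatorname{gph}\partial\Phi\quad\text{as } t\downarrow0 \tag{6}$$

in the sense of set convergence. Thus $(\partial\Phi)^{-1}$ is the proto-derivative of $S(\bar w,\cdot)$.

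We call the quasi-solution *nonsingular* if $0\in\partial\Phi(x')$ only for $x'=0$. The unit directions that violate the usual second-order necessary condition form the set

$$\Lambda=\{x'\in Q:\ |x'|=1,\ \langle x',\nabla^2_{xx}L(0,y)x'\rangle<0\ \text{ for all } y\in Y\}. \tag{7}$$

Finally, put $e_0(z)=\min_{x'}\{\Phi(x')+|x'-z|^2/(2\lambda)\}$. The minimand is strongly convex. Hence $e_0$ is $C^1$ on $\mathbb R^n$ and positively homogeneous of degree two, and

$$v'\in\partial\Phi(x')\iff\nabla e_0(x'+\lambda v')=v'. \tag{8}$$

Part (b) of the next result serves as a Morse lemma. Its proof follows the idea of the Kuiper-Kuo theorem [10].

**Proposition 2.2** *Suppose that $0$ is nonsingular.*

*(a) There is $\kappa>0$ such that $|x|\le\kappa|v|$ whenever $x$ is near $0$ and $v\in T(x)$. In particular, $0$ is an isolated quasi-solution.*

*(b) There is a homeomorphism $\eta$ between neighborhoods of $0$ with $\eta(0)=0$ and $e\circ\eta=e_0$.*

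*(c) Each of the sets $D$ and $\{e_0<0\}$ is contractible at $0$ if and only if $\Lambda$ is contractible.*

**Proof.** If (a) failed, there would be $v_j\in T(x_j)$ with $0\ne x_j\to0$ and $v_j/|x_j|\to0$. Then (6) would give a unit vector $x'$ with $0\in\partial\Phi(x')$.

From Proposition 2.1(a), (6) and (8) we get $\nabla e(z)=\nabla e_0(z)+o(|z|)$, and hence $e(z)=e_0(z)+o(|z|^2)$. By nonsingularity, $\nabla e_0$ vanishes only at $0$. So there is a smooth vector field $X$ on $\mathbb R^n\setminus\{0\}$, homogeneous of degree zero, with $|X|\le1$ and $\langle\nabla e_0,X\rangle\ge2c|z|$ for some $c>0$.

Let $z(\tau)$ be its trajectory through a small $z\ne0$. For $|\tau|\le|z|/2$, both $e$ and $e_0$ increase along it at a rate of at least $c|z|/2$. There is therefore a unique $\tau$ in this interval with $e(z(\tau))=e_0(z)$. It depends continuously on $z$ and is $o(|z|)$. Put $\eta(z)=z(\tau)$. Exchanging $e$ and $e_0$ produces the inverse, which proves (b).

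By (b) and Proposition 2.1(c), $D$ is contractible at $0$ exactly when the open cone $\{e_0<0\}$ is. By scaling and Whitehead's theorem, this means that the cone is contractible. The two homotopies in the proof of Proposition 2.1, applied to $\Phi$, show that the cone is homotopy equivalent to $\{\Phi<0\}\cong\Lambda\times(0,\infty)$. ∎

To remove a critical point we use two theorems of differential topology.

* **Whitney's isotopy theorem** [8, Chapter 8]. Homotopic smooth embeddings of a compact $p$-manifold, possibly with boundary, into a boundaryless manifold of dimension at least $2p+2$ are ambient isotopic.
* **The relative h-cobordism theorem** [19]. Let $W$ be a compact smooth cobordism of dimension at least six between manifolds with boundary $W_-$ and $W_+$, with a product structure along its side. If $W$, $W_-$ and $W_+$ are simply connected and $H_*(W,W_-)=0$, that structure extends to a diffeomorphism $W\cong W_-\times[0,1]$.

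**Proposition 2.3** *Let $e$ be any $C^1$ function on an open neighborhood $O$ of $0\in\mathbb R^n$, with $e(0)=0$ and with $0$ as its only critical point. Suppose that $\{e<0\}$ is contractible at $0$. Then for every $\varepsilon>0$ there is a compactly supported $C^\infty$ function $g$ on $\mathbb R^n\times\mathbb R^{n+4}$, with $|g|+|\nabla g|<\varepsilon$, such that*

$$e(z)+\tfrac12|q|^2+g(z,q)$$

*has no critical point in $O\times\mathbb R^{n+4}$.*

**Proof.** Put $E(z,q)=e(z)+\frac12|q|^2$. Let $B_\delta$ be the closed ball of radius $\delta$ about the origin, and let $\omega(\delta)=\max_{B_\delta}|E|$. We identify $\mathbb R^n$ with $\{q=0\}$.

*Step 1: choice of scales.* Write $\delta'\ll\delta$ if $\delta'<\delta/2$ and

$$16\,\omega(\delta')<\delta\min\{|\nabla E(\zeta)|:\delta/2\le|\zeta|\le\delta\}.$$

Suppose $\tilde E$ is smooth and sufficiently $C^1$-close to $E$. A gradient trajectory of $\tilde E$ that crosses this shell changes $\tilde E$ by more than $4\omega(\delta')$. Consequently,

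$$\text{a gradient arc that meets } B_{\delta'} \text{ and on which } |\tilde E|\le2\omega(\delta') \text{ stays in } \operatorname{int}B_\delta. \tag{9}$$

Starting with any small $\delta_0$, choose

$$\delta_0\gg\delta_1\gg\delta_2\gg\delta_3>\delta_4\gg\delta_5$$

so that compact subsets of $\{e<0\}\cap B_{\delta_4}$ contract within $\{e<0\}\cap B_{\delta_3}$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ near $B_{\delta_1}$ and supported in $\operatorname{int}B_{\delta_0}$.

Choose $a>0$ so small that $e<-2a$ somewhere in $B_{\delta_5}$ and $4a|\nabla\chi|\le|\nabla E|$ on $B_{\delta_0}$. The compact set $\Gamma=\{e\le-a/2\}\cap B_{\delta_4}$ contracts within $\{e\le-b\}\cap B_{\delta_3}$ for some $b\in(0,a)$.

Now approximate $e$ by a $C^\infty$ function $\tilde e$, and put $\tilde E=\tilde e+\frac12|q|^2$. We take the approximation so close that:

* (9) holds for all the chosen pairs of radii, and $|\tilde E-E|<b/2$ on $B_{\delta_0}$;
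* the critical points of $\tilde E$ in $B_{\delta_0}$ lie in $\operatorname{int}B_{\delta_5}$ and have values in $(-b/2,b/2)$;
* $|\nabla(\chi(\tilde E-E))|\le\frac14|\nabla E|$ on $B_{\delta_0}\setminus B_{\delta_1}$.

All trajectories below are gradient trajectories of $\tilde E$.

*Step 2: a ball in the lower level.* Consider the manifold $\Sigma=\{\tilde E=-a\}\cap\operatorname{int}B_{\delta_2}$, of dimension $2n+3$. Let $A$ be the relatively closed set of its points whose ascending trajectories never reach level $a$.

By (9), such a trajectory remains in $B_{\delta_1}$, so it accumulates at critical points. By (9) again, it lies in $\operatorname{int}B_{\delta_4}$. It also has $q=0$, since $\dot q=q$. Thus $A$ is a compact subset of the nonempty $(n-1)$-manifold $\Sigma\cap\{q=0\}\cap\operatorname{int}B_{\delta_4}$. In this manifold choose a nonempty compact submanifold with boundary $A'\supset A$.

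We have $A'\subset\Gamma$, and the contraction of $\Gamma$ takes place below all critical values. Slide it along trajectories to level $-a$. By (9) the result contracts $A'$ within $\Sigma$. The inclusion of $A'$ is therefore homotopic to an embedding into a coordinate ball of $\Sigma$. By Whitney's theorem, there is a smoothly embedded closed $(2n+3)$-ball $W_-\subset\Sigma$ containing $A$ in its interior.

*Step 3: an h-cobordism.* In the slab $\{|\tilde E|\le a\}\cap B_{\delta_1}$, let $\Theta$ be the closed set of points whose descending trajectories never reach level $-a$. For other points of the slab, let $\pi$ be the point of arrival at that level. Put

$$W=\Theta\cup\pi^{-1}(W_-),\qquad W_+=W\cap\{\tilde E=a\}.$$

This set $W$ is compact and contains the critical points. By (9) it lies in $\operatorname{int}B_{\delta_1}$.

Suppose points $\zeta_j\notin\Theta$ of the slab converge to a point of $\Theta$. Their trajectories eventually meet $B_{\delta_5}$, and their travel times tend to infinity. All cluster points of $\pi(\zeta_j)$ therefore belong to $A$. Hence $W$ is a neighborhood of $\Theta$ in the slab. Trajectories starting near $\partial W_-$ cross the whole slab, so $(\pi,\tilde E)$ gives product coordinates near $\pi^{-1}(\partial W_-)$. It follows that $W$ is a cobordism from $W_-$ to $W_+$, of dimension $2n+4\ge6$, with this product as its side.

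We claim that $W$ is contractible. Lowering the points above level $a$ to that level maps $B_{\delta_1}$ continuously into $Z=\{\tilde E\le a\}\cap B_{\delta_0}$ and fixes $W$. The frontier of $W$ in $Z$ lies in $W_-\cup\pi^{-1}(\partial W_-)$, which is a topological ball. By Tietze's theorem, the identity of this ball extends over $\operatorname{cl}(Z\setminus W)$ to a map into the ball. Together with the identity of $W$, this retracts $Z$ onto $W$. So $W$ is a retract of $B_{\delta_1}$, which proves the claim.

Ascending trajectories give a deformation retraction of $W\setminus\{q=0\}$ onto $W_+\setminus\{q=0\}$. In the interiors of both $W$ and $W_+$, the set $\{q=0\}$ is a closed submanifold of codimension at least three. Removing it affects neither connectedness nor the fundamental group. Hence $W_+$ is simply connected.

The h-cobordism theorem now applies. Combined with uniqueness of collars, it provides a smooth function $H:W\to[-a,a]$ that has no critical point and equals $\tilde E$ near $\partial W$. Extend $H$ outside $W$ by $E+\chi(\tilde E-E)$. The extension is $C^1$ and has no critical point.

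*Step 4: making the change small.* The gradient of $H$ may be large on $W$. For a large number $N$, choose a smooth nondecreasing function $\beta$ with $|\beta|\le2a$ and $\beta(\tau)=N\tau$ for $|\tau|\le a/N$. Define a $C^1$ function $F$ implicitly by

$$F+\chi\,\beta(F)=H.$$

Then

$$(1+\chi\beta'(F))\nabla F=\nabla H-\beta(F)\nabla\chi.$$

On $B_{\delta_1}$ the right side is $\nabla H\ne0$. Elsewhere it differs from $\nabla E$ by at most $\frac34|\nabla E|$. So $F$ has no critical point.

On $W$ we have $F=H/(1+N)$. For large $N$ it follows that $|\nabla F|\le2\max_{B_{\delta_0}}|\nabla E|$ throughout $B_{\delta_0}$, provided the approximation in Step 1 was close enough. Outside that ball, $F=E$. Thus $F-E$ tends to zero in $C^1$ as $\delta_0\to0$. A sufficiently close smooth approximation of $F-E$ is the required $g$. ∎

## 3 Persistence Theorem

Our main result needs no second-order condition.

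**Theorem 3.1** *Let the data be $C^2$, and let $0$ be an isolated quasi-solution satisfying (3). Then $0$ is persistent if and only if the descent set $D$ is not contractible at $0$.*

*If $D$ is contractible at $0$, all quasi-solutions with $x$ in a fixed neighborhood of $0$ can be removed by arbitrarily $C^1$-small changes of the objective alone, in the padded form with $l=2n+4$ and $k=1$.*

**Proof.** *Removal.* Suppose $D$ is contractible at $0$. By Proposition 2.1, the envelope $e$ satisfies the hypotheses of Proposition 2.3. For small $\theta>0$, take $g$ from that proposition with $\varepsilon<\theta$. For $u=(p,q)\in\mathbb R^n\times\mathbb R^{n+4}$, put

$$h(x,u)=\frac{|p|^2}{2\lambda}+\frac{|q|^2}{2}+g(x+p,q). \tag{10}$$

Add $h(x,\theta u)$ to the objective of (4). On bounded sets this perturbation tends to zero in $C^1$ with $\theta$.

When $u_j=\pm1$, its derivative in $u_j$ has the sign of $u_j$. So no cube constraint is active at a quasi-solution. Writing $\theta u=(p,q)$, the remaining conditions give

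$$p/\lambda=-\nabla_zg(x+p,q)\in T(x),\qquad q=-\nabla_qg(x+p,q).$$

For $x$ in a fixed small neighborhood of $0$, Proposition 2.1(b) yields $\nabla e(x+p)=p/\lambda$. Then $(x+p,q)$ is a critical point of the kind excluded by Proposition 2.3.

*Persistence.* Conversely, suppose that $0$ is not persistent. Then some padded form has perturbations, indexed by $j$ and tending to zero in $C^1$, with no quasi-solution in a fixed set $\{|(x,r)|\le\delta_0,\ |u|_\infty\le2\}$. We show that $D$ is contractible at $0$.

We may discard the constraints $f_i\le0$ that are inactive at $0$. We may also eliminate the equations. Indeed, by (3) their functions can be taken as some of the coordinates of $x$. After $\delta_0$ is reduced, the perturbed equations determine those coordinates as functions of the remaining variables, and these functions tend to zero in $C^1$. Substitution preserves quasi-solutions.

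Now (3) provides a vector $\bar d$ with $\langle\nabla f_i(x),\bar d\rangle\le-1$ near $0$ for every remaining $i\ge1$. Write

$$\xi=(x,r,u),\qquad\|\xi\|=|(x,r)|,\qquad J_\tau\xi=(x+\tau\bar d,\ r+\tau,\ (1-\tau)u).$$

For small $\|\xi\|$ and $\tau\ge0$, each unperturbed constraint function $\gamma$ of (4) satisfies

$$\gamma(J_\tau\xi)\le\max\{\gamma(\xi),0\}-\tau. \tag{11}$$

Let $\varphi=f_0+r$. Let $\varphi_j$ and $C_j$ be the perturbed objective and feasible set, the latter taken within $|u|_\infty\le2$. For fixed $\tau>0$ and large $j$, (11) shows that $J_\tau$ locally carries the unperturbed feasible set into $C_j$, and also $C_j$ into the unperturbed feasible set.

Fix a small $\delta>0$. For large $j$, the direction $(\bar d,1,-u)$ verifies the constraint qualification on the compact set $C_j\cap\{\|\xi\|\le2\delta\}$. No point of this set is a quasi-solution. By Gordan's alternative, each point has a unit direction in which $\varphi_j$ and all active constraint functions have negative derivatives.

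The unperturbed problem has the same property on the shell $\delta\le\|\xi\|\le2\delta$, because $0$ is isolated. By compactness, the derivative of $\varphi_j$ there can be made less than $-\sigma$, with $\sigma>0$ independent of large $j$. A partition of unity combines these directions into a smooth vector field of norm at most one with the same properties. Its trajectories remain feasible, and crossing the shell lowers $\varphi_j$ by at least $\sigma\delta$.

Choose $\delta'<\delta$ so that $\varphi<\sigma\delta/3$ on $\{\|\xi\|\le\delta'\}$. Let $0<\alpha<\sigma\delta/3$. For large $j$, following trajectories until $\varphi_j\le-\alpha$ defines a continuous map

$$R_j:\ C_j\cap\{\|\xi\|\le\delta'\}\ \to\ C_j\cap\{\|\xi\|\le2\delta,\ \varphi_j\le-\alpha\},$$

which fixes the points where $\varphi_j\le-\alpha$ already holds. The travel times are finite and continuous because the derivative of $\varphi_j$ along the field is negative on a compact set.

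Choose $\tau_1>0$ so that $\xi_1=J_{\tau_1}0$ has $\|\xi_1\|<\delta'/2$. Then choose $\delta''<\delta'/2$ so that the closed $\delta''$-ball about $\xi_1$ is strictly feasible. Let $\Gamma$ be a compact subset of $D\cap B_{\delta''}$, identified with $\Gamma\times\{(0,0)\}$. Choose $\alpha$ as above with $f_0\le-3\alpha$ on $\Gamma$. Then take $\tau\in(0,\tau_1)$ sufficiently small, and finally $j$ sufficiently large.

By (11), the set $J_\tau\Gamma$ contracts within the domain of $R_j$: first move it to $J_{\tau_1}\Gamma$, then contract linearly to $\xi_1$. Apply $R_j$ to this contraction, then $J_\tau$, and then the projection onto $x$. The resulting points are feasible and satisfy $f_0\le\varphi<0$, so they lie in $D\cap B_{3\delta}$.

Since $R_j$ fixes $J_\tau\Gamma$, we have contracted $\Gamma+2\tau\bar d$ within $D\cap B_{3\delta}$. Translation joins $\Gamma$ to $\Gamma+2\tau\bar d$ within the same set. The image of $\xi_1$ also shows that this set is nonempty. As $\delta$ was arbitrarily small, $D$ is contractible at $0$. ∎

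At a nonsingular quasi-solution the criterion depends only on the first and second derivatives of the data. Moreover, polynomial perturbations with a single parameter suffice to test persistence.

**Theorem 3.2** *Let the data be $C^2$, and let $0$ be a nonsingular quasi-solution satisfying (3). Define $\Lambda$ by (7).*

*(a) If $\Lambda$ is not contractible, then $0$ is persistent. In addition, $\operatorname{dist}(0,S(\bar w,\bar v+v))\le\kappa|v|$ for small $v$, and the proto-derivative of $S(\bar w,\cdot)$ has nonempty values everywhere.*

*(b) If $\Lambda$ is contractible, there are $c>0$ and a polynomial $\hat h$ such that, for all small $t>0$, the problem*

$$\begin{aligned}&\text{minimize } f_0(x)+r+t^2\hat h(z,u)\\&\text{subject to } x\in C,\quad (z,u)\in[-1,1]^n\times[-1,1]^{2n+4},\\&\qquad\qquad\ \ \pm ct(x_i-tz_i)-r\le0\quad(i=1,\dots,n)\end{aligned} \tag{12}$$

*has no quasi-solution with $x$ in a fixed neighborhood of $0$. At $t=0$ this problem is the padded form with $l=3n+4$ and $k=2n$.*

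**Proof.** Part (a) follows from Theorem 3.1, Proposition 2.2 and (6).

For (b), choose $c\in(0,1)$ with $\kappa c<1$. Apply Proposition 2.3 to $e_0$ on $O=\mathbb R^n$, taking $g$ with $|\nabla g|_1<c$. Define $h$ by (10). In view of (8), the system

$$-\nabla_zh(z,u)\in\partial\Phi(z),\qquad\nabla_uh(z,u)=0 \tag{13}$$

has no solution.

Let $I$ be the cube in (12). We claim that the following system in $(x',z,u,\alpha)$ has no solution either:

$$\begin{gathered}|x'|\le\kappa c,\qquad-c\alpha\in\partial\Phi(x'),\qquad|\alpha|_1\le1,\qquad\langle\alpha,x'-z\rangle=|x'-z|_\infty,\\(c\alpha,0)\in\nabla h(z,u)+N_I(z,u).\end{gathered} \tag{14}$$

The point $x'$ is interior to $[-1,1]^n$. Pairing the $z$-part of the last inclusion with $x'-z$ therefore gives

$$c\,|x'-z|_\infty\le|\nabla_zh(z,u)|_1\,|x'-z|_\infty.$$

Hence $z=x'$, and $z$ is interior to its cube. So is $u$, because $\partial h/\partial u_j$ has the sign of $u_j$ when $u_j=\pm1$. Thus (14) implies (13), which proves the claim.

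The conditions in (14) are closed, and the unknowns range over a compact set. The system therefore remains unsolvable when $h$ is replaced by a polynomial $\hat h$ sufficiently close to it in $C^1(I)$.

Now consider a quasi-solution of (12) with $t>0$ and with $x$ in the neighborhood of Proposition 2.2(a). The multipliers $\alpha_i^\pm\ge0$ of the last $2n$ constraints sum to one. So $\alpha=\alpha^+-\alpha^-$ satisfies $|\alpha|_1\le1$ and $\langle\alpha,x-tz\rangle=|x-tz|_\infty$. The other conditions are

$$-ct\alpha\in T(x),\qquad(c\alpha,0)\in\nabla\hat h(z,u)+N_I(z,u).$$

In particular, $|x|\le\kappa ct$. If such points existed for a sequence $t\downarrow0$, then by (6) a cluster point of $(x/t,z,u,\alpha)$ would solve (14) for $\hat h$. This is impossible. ∎

Solvability under all tilts does not suffice for persistence, as the following problem shows:

$$\text{minimize } x_3\ \text{ subject to }\ q_1-wx_2\le x_3,\quad q_2-wx_1\le x_3,\quad x_1,x_2\ge0,$$

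where $q_1=\frac12x_1^2+x_1x_2-2x_2^2$ and $q_2$ is obtained by exchanging $x_1$ and $x_2$. At $w=0$ the origin is nonsingular, $Y$ is a segment, and $\Lambda$ is an arc.

Every small tilt has a nearby quasi-solution. After rescaling we may assume $v_3=0$, and by symmetry $v_1\ge v_2$. Then $x_1=\max\{v_1,0\}$, $x_2=0$, $x_3=x_1^2/2$ is one. Yet there is none for $w>0$ and $v=0$. Off the diagonal one can descend by reducing the larger of $x_1,x_2$, and on the diagonal by increasing both.

Call an active inequality constraint *weakly active* if its component vanishes in every $y\in Y$. A single such constraint changes the nature of the test completely.

**Theorem 3.3** *Consider nonsingular quasi-solutions satisfying (3) in problems with $C^2$ data.*

*(a) If no constraint is weakly active, the quasi-solution is persistent.*

*(b) From any nonempty finite simplicial complex $\Delta$ one can compute a problem with a linear objective and rational constraints of degree at most two, in which the origin is such a quasi-solution, exactly one constraint is weakly active, and $\Lambda$ is homotopy equivalent to $\Delta$.*

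*(c) No algorithm decides persistence for the problems in (b). If quadratic objectives are allowed, survival under all $C^1$-small perturbations without padding is also undecidable.*

**Proof.** (a) By convexity of $Y$, some multiplier is positive on all active inequalities. Then $Q$ is a subspace, and $\Lambda=-\Lambda$ is open in its unit sphere. If $\Lambda$ were contractible, the finite-dimensional manifold $\Lambda/\{\pm1\}$ would have the homotopy type of $\mathbb{RP}^\infty$. This is impossible, since that space has nonzero mod 2 homology in every degree. Apply Theorem 3.2(a).

(b) After barycentric subdivision, a set of vertices of $\Delta$ spans a simplex exactly when its members are pairwise adjacent. Number the vertices $1,\dots,\nu$. For $u\in\mathbb R^\nu$, put

$$\sigma(u)=\sum_iu_i,\qquad p(u)=\sum_{i<j\text{ nonadjacent}}u_iu_j,\qquad\epsilon=\frac1{4\nu^2}.$$

The form $p$ is the one used by Motzkin and Straus [12], for the complementary graph. Its zero set in the standard simplex is $\Delta$. Define

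$$q_0=p-\epsilon\sigma^2,\qquad q_i=-u_i\sigma\quad(1\le i\le\nu),\qquad q_{\nu+1}=|u|^2-2\sigma^2,$$

and consider the problem

$$\text{minimize } x_0\ \text{ subject to }\ q_i(u)\le x_0\ \ (0\le i\le\nu+1),\qquad\sigma(u)\ge0.$$

The origin satisfies (3). The multipliers of the first $\nu+2$ constraints range over a simplex, and the last constraint is weakly active. We have $Q=\{x_0=0,\ \sigma\ge0\}$ and $\Phi=\max_iq_i$ on $Q$.

To verify nonsingularity, suppose $0\in\partial\Phi(u)$ with $u\ne0$. Euler's identity gives $\Phi(u)=0$. From $q_{\nu+1}\le0$ we get $\sigma>0$, and we normalize to $\sigma=1$. Then $u\ge0$ and $q_{\nu+1}<0$. With $\mathbf e_i$ denoting the coordinate vectors, stationarity reads

$$y_0\big(\nabla p(u)-2\epsilon\mathbf 1\big)=\sum_{u_i=0}y_i\mathbf e_i,$$

where the weights are nonnegative and sum to one. Necessarily $y_0>0$, so $\partial_ip(u)=2\epsilon$ whenever $u_i>0$. Choose $j$ with $u_j\ge1/\nu$. Since $\partial_jp(u)>0$, some $i$ not adjacent to $j$ has $u_i>0$. But then $2\epsilon=\partial_ip(u)\ge u_j\ge1/\nu$, which is false.

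Radial projection identifies $\Lambda$ with the interior of the topological manifold with boundary

$$\Omega=\{u\ge0:\ \sigma(u)=1,\ p(u)<\epsilon\}.$$

So $\Lambda$ and $\Omega$ are homotopy equivalent. For $u\in\Omega$, let $\hat u$ be the vector with components $\max\{u_i-\frac1{2\nu},0\}$, normalized to have sum one. Then $\hat u_i\le2u_i$, and no two nonadjacent components of $\hat u$ are both positive. Hence

$$p\big((1-t)u+t\hat u\big)\le\big((1-t)^2+2t(1-t)\big)p(u)=(1-t^2)\,p(u)\qquad(0\le t\le1).$$

This homotopy preserves both $\Omega$ and $\Delta$ and ends in $\Delta$. So the two sets are homotopy equivalent.

(c) Contractibility of finite simplicial complexes is undecidable. This consequence of a theorem of Novikov is proved in the appendix of [20]. The first assertion follows from (b) and Theorem 3.2.

For the second, let $n$ be the number of variables in the problem from (b). Adjoin $2n+4$ free variables, and add half the sum of their squares to the objective. If $\Delta$ is contractible, (10) with $p$ rescaled gives $C^1$-small perturbations that remove the origin from this problem without further padding. Otherwise, shrinking the new variables retracts the new descent set onto $D$ without increasing norms. That set is then not contractible at $0$, and Theorem 3.1 makes the origin persistent. ∎

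Theorem 3.3(b) also shows that homology cannot replace contractibility. Take $\Delta$ acyclic but not simply connected. By Proposition 2.2 and its proof, the local homology groups of $e$ at $0$ are the reduced homology groups of $\Lambda$, shifted by one. They all vanish, and so does the local degree of $\nabla e$, which is their Euler characteristic. The quasi-solution is nevertheless persistent.

Finally, padding cannot be dropped from Theorem 3.1. Following Newman [13], embed in the sphere $S^5$ an acyclic 2-complex that is not simply connected. Choose a smooth function $\gamma$ on $S^5$, with regular value $0$, such that $\{\gamma\ge0\}$ is a regular neighborhood of the complex. By general position and Alexander duality, $\{\gamma<0\}$ is contractible. The isolated critical point of $f_0(x)=|x|^4\gamma(x/|x|)$ on $\mathbb R^6$ is therefore not persistent. Yet Theorem 3.1, applied to $-f_0$, shows that every sufficiently $C^1$-small perturbation of $f_0$ in these six variables has a critical point near the origin. For a single fixed formulation, our condition is thus sufficient for survival but not necessary.
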